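\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mopt}{m_{\mathrm{opt}}}

\title{Optimal Retrieval in Dense Associative Memory\\ under a Budget of Exact Field Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

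\begin{abstract}
The attraction basin of an associative memory depends on its update rule. We ask how well the best rule can do. Consider a dense associative memory of fixed order $n\ge3$ with $N$ units and $\alpha N^{n-1}$ random patterns, and a cue made by flipping the bits of one pattern independently. We allow any procedure that makes at most $N^{1+a}$ exact evaluations of local fields, or of other combinations of the couplings with polynomially bounded integer weights, where $0<a<(n-2)/(n+3)$. For each cue strength and all but countably many $\alpha$, we prove that a scalar recursion gives the largest overlap attainable as $N\to\infty$. An explicit rule comes arbitrarily close to it in a bounded number of sweeps. As $\alpha\to0$ this yields a sharp critical cue, which is $\sqrt{\alpha/2}$ for $n=3$. The main step is a comparison theorem. Within the same budget, the crosstalk of all but $o(N)$ patterns can be replaced by Gaussian noise in any bound on an exponentially unlikely event. The comparison requires no smoothness and no thermal noise, so it covers deterministic sign dynamics for $N^a$ sweeps.
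\end{abstract}

%--------------------------------------------------
\section{Introduction}

\subsection{Background}
A dense associative memory of order $n$ stores on the order of $N^{n-1}$ patterns in $N$ units \citep{Gardner1987,Abbott1987,Krotov2016}. \citet{Mimura2025} studied its parallel sign dynamics by generating functional analysis and computed attraction basins. They found that for $n\ge3$ the crosstalk acts as Gaussian noise whose variance does not grow during recall. They also found that the basin is affected by a retarded self-interaction and by the diagonal terms of the energy. \citet{Sumikawa2026} then observed that the measured basin depends visibly on the number of iterations.

These findings leave open which limitations belong to the memory and which belong to the rule used to read it. When recall from a cue fails, one can change the activation function or the update order, add momentum or annealing, or run for longer. A designer needs to know how much can be gained by all such changes together.

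Two difficulties stand in the way. Mean-field equations describe one rule for a fixed number of steps. Moreover, the crosstalk is not really Gaussian. It is an integer-valued function of binary patterns, and a deterministic network sees it exactly. A rule could exploit its arithmetic, or could align itself with other stored patterns. We deal with both difficulties for running times up to a power of $N$.

\subsection{Contributions}
Throughout, $n\ge3$ and the load $\alpha$ are fixed, the patterns are independent and uniform, and the cue has independent errors. The budget is $N^{1+a}$ exact readings with polynomially bounded integer weights, where $0<a<(n-2)/(n+3)$.
\begin{itemize}
\item \emph{Gaussian comparison for every rule within the budget.} The probability of an event in the Hebbian network is at most $e^{o(N)}$ times its probability in a Gaussian surrogate that keeps $o(N)$ of the patterns, plus $e^{-N}$ (Theorem~\ref{thm:comparison}).
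\item \emph{The optimal overlap.} For each cue strength and all but countably many loads, we determine the largest overlap attainable within the budget. It is approached by a rule that uses a bounded number of sweeps of the usual local fields at binary states (Theorem~\ref{thm:optimal}).
\item \emph{The critical cue at small load.} As $\alpha\to0$, recall within the budget becomes possible at initial overlap $\sqrt{(n-2)/(n-1)}\,((n-2)!\,\alpha)^{1/(2n-4)}$, and the constant is sharp (Corollary~\ref{cor:basin}).
\end{itemize}

\subsection{Related Works}
Rigorous results on high-order memories include the existence of energy barriers at small load \citep{Newman1988}, error correction with on the order of $N^{n-1}/\log N$ patterns \citep{Demircigil2017}, and finite-size convergence guarantees \citep{Gaikwad2026}. The dynamics at load proportional to $N^{n-1}$ has been treated by methods of statistical physics \citep{Mimura2025,Clark2025,Sumikawa2026}. These works concern the energy or a specified rule.

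Our scalar recursion is the known state evolution of Bayes approximate message passing (AMP) for a spiked Gaussian tensor with side information \citep{Richard2014,Lesieur2017}. For matrix models with independent entries, \citet{Celentano2020} and \citet{Montanari2022} proved that Bayes AMP is optimal among first-order methods with a bounded number of iterations. We use the orthogonalization idea of the latter paper. \citet{Fu2026} prove optimality of AMP among polynomials of degree $o(N)$. Lower bounds for adaptive queries to Gaussian models appear in \citet{Simchowitz2018}, in \citet{Kacham2023} and, for spherical tensor PCA, in \citet{Tensor2026}. We borrow the use of truncated likelihood ratios from the first of these. Such results do not apply directly to Hebbian couplings, whose entries are dependent and discrete.

Our comparison theorem rests on a local limit bound in growing dimension. Its Fourier-analytic outline is classical; see \citet{Kuperberg2017} for another high-dimensional use. Enlarging a family of integer measurements in order to compare it with real measurements is related to the lifting of linear sketches by \citet{Gribelyuk2025}. Lemma~\ref{lem:rigid} is an integer-valued analogue of the theorem of \citet{Kindler2002} on almost Boolean polynomials.

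%--------------------------------------------------
\section{Preliminaries}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $P_W$ for the orthogonal projection onto $W$. For $S\subset[N]$, put $\xi_S=\prod_{i\in S}\xi_i$. Constants $c,C>0$ do not depend on $N$, which is always large. A sequence of events is \emph{negligible} if its probability is at most $e^{-cN}$ for some $c>0$. We write $X\approx X'$ if $\{|X-X'|>\delta\}$ is negligible for every fixed $\delta>0$.

\subsection{Dense Associative Memory and Retrieval Procedures}
Let $\bm\xi^1,\dots,\bm\xi^M$ be independent and uniform on $\{\pm1\}^N$, with $M=\lfloor\alpha N^{n-1}\rfloor$. The cue $\bm h^{(0)}$ is obtained from $\bm\xi^1$ by flipping each bit independently with probability $(1-m_0)/2$, where $m_0\in(0,1)$ is fixed. Up to a factor $n$, the local field of \citet{Mimura2025} is
\begin{equation}\label{eq:field}
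u_i(\bm h)=\sum_{\mu=1}^M\xi_i^\mu\Bigl(\frac1N\sum_{j\ne i}\xi_j^\mu h_j\Bigr)^{n-1},\qquad \bm h\in\{\pm1\}^N,
\end{equation}
and their rule is $\bm h^{(t+1)}=\sgn\bm u(\bm h^{(t)})$.

\begin{definition}\label{def:procedure}
Fix $B\ge n$. A \emph{reading} is an integer-valued polynomial $g$ on $\{\pm1\}^N$ of degree at most $n$, with values in $[-N^B,N^B]$. Its \emph{answer} is the integer $\sum_\mu g(\bm\xi^\mu)$. A \emph{procedure with budget $K$} receives the cue, makes $K$ readings one after another, and outputs $\hat{\bm h}\in[-1,1]^N$. Each reading and the output may depend arbitrarily on the cue, the earlier answers and private randomness. The \emph{overlap} of the procedure is $\ip{\hat{\bm h}}{\bm\xi^1}/N$.
\end{definition}

We take a procedure to be defined on all sequences of integer answers. One reading gives $N^{n-1}u_i(\bm h)$, so one sweep costs $N$ readings. Energies and energy differences are also readings, as are fields at graded states with $O(\log N)$ digits when $B$ is large enough. There is no restriction on memory or computation. Some bound on the size of a reading is needed, since a single reading with huge weights would reveal every coupling.

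\subsection{The Scalar Recursion}
Put $\lambda=1/((n-1)!\,\alpha)$ and $b=\operatorname{artanh}m_0$. Let $(\xi,h)$ have the law of $(\xi^1_i,h^{(0)}_i)$, let $\zeta$ be an independent standard Gaussian, and let $z=bh+\gamma\xi+\sqrt\gamma\,\zeta$. Then $\E[\xi\mid h,z]=\tanh z$. Define
\[
Q(\gamma)=\E\tanh^2z,\qquad
\mathsf m(\gamma)=\E|\tanh z|=\E[\xi\sgn z]=\sum_\pm\frac{1\pm m_0}2\erf\Bigl(\frac{\gamma\pm b}{\sqrt{2\gamma}}\Bigr).
\]
If $\sqrt\gamma\,\zeta$ is realized as a Brownian motion in $\gamma$, then $\tanh z$ is a martingale. Hence $\mathsf m$ is nondecreasing, and It\^o's formula gives
\begin{equation}\label{eq:Qprime}
Q(0)=m_0^2,\qquad Q'(\gamma)=\E(1-\tanh^2z)^2>0.
\end{equation}
The recursion is
\begin{equation}\label{eq:SE}
\gamma_0=0,\qquad q_t=Q(\gamma_t),\qquad\gamma_{t+1}=\lambda q_t^{\,n-1},\qquad\Delta_t=\gamma_{t+1}-\gamma_t.
\end{equation}
The sequence $\gamma_t$ increases strictly to the smallest solution $\gamma_*$ of $\gamma=\lambda Q(\gamma)^{n-1}$. Set
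\[
\mopt(\alpha)=\mathsf m(\gamma_*),\qquad\mopt(\alpha-)=\lim_{\alpha'\uparrow\alpha}\mopt(\alpha').
\]
For fixed $m_0$, the function $\mopt$ is nonincreasing. The two values therefore agree for all but countably many $\alpha$.

\subsection{Quoted Results}
Besides the inequalities of Hoeffding, Bernstein and McDiarmid, we use the following facts.
\begin{itemize}
\item[(F1)] A polynomial $g$ of degree at most $d$ in independent uniform signs satisfies $\E g^4\le9^d(\E g^2)^2$ and $\PP(g^2>x^2\,\E g^2)\le Ce^{-cx^{2/d}}$, with $c,C$ depending only on $d$. If $g\not\equiv0$, then $\PP(g\ne0)\ge2^{-d}$ \citep{ODonnell2014}.
\item[(F2)] If the nonzero vectors of a lattice of rank $k$ have length at least $\delta$, then the Voronoi cell of the dual lattice has radius at most $k/(2\delta)$ \citep{Banaszczyk1993}.
\item[(F3)] Consider a tensor of fixed order with sides at most $N$, whose entries are standard Gaussians, uniform signs or zeros, independent up to symmetry. Its norm as a multilinear form is at most $C\sqrt N$ outside a negligible event. This is the usual union bound over a net.
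\end{itemize}

%--------------------------------------------------
\section{Analysis}
We compare the Hebbian network with a Gaussian one path by path. Fixing a path fixes all the readings, so adaptivity disappears from the calculation. In Sections~\ref{sec:lattice} and~\ref{sec:path} we condition on $\bm\xi^1$, the cue and the private randomness. All bounds are uniform in them and in the procedure.

\subsection{The Lattice of Readings}\label{sec:lattice}
Let $\cP$ be the space of polynomials of degree at most $n$ with mean zero. We identify $g\in\cP$ with its vector of coefficients, indexed by the sets $S$ with $1\le|S|\le n$, so that $|g|^2=\E g^2$. Put
\[
\phi(\bm\xi)=(\xi_S)_S,\qquad J=\sum_{\mu=1}^M\phi(\bm\xi^\mu).
\]
The answer to a reading $g$ is $\ip{g-\E g}{J}+M\,\E g$.

Let $\cL\subset\cP$ consist of all $g-\E g$ with $g$ integer-valued of degree at most $n$. By M\"obius inversion, such a $g$ has integer coefficients in the variables $(1-\xi_i)/2$. Hence $\cL$ is a lattice, and its vectors have coordinates in $2^{-n}\Z$. The first lemma says that $\cL$ accounts for all the periodicity in the law of $\phi(\bm\xi)$.

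\begin{lemma}\label{lem:rigid}
There is $c>0$, depending only on $n$, such that every $g\in\cP$ satisfies
\[
1-|\E e^{2\pi\mathrm ig}|^2\ge c\min\{1,\dist(g,\cL)^2\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:rigid}. An exact reading can reveal more than one linear functional of $J$. For example, the answer to $N^ng+g'$ can reveal the answers to both $g$ and $g'$. We account for this by giving the procedure every lattice vector that lies close to the span of its readings.

\begin{definition}
Let $W\subset\cP$ be a subspace spanned by vectors of $\cL$, and let $D(W)$ be the covolume of $\cL\cap W$ in $W$. We call $W$ \emph{closed} if every vector of $\cL\setminus W$ is at distance at least $2^{-n-1}$ from $W$.
\end{definition}

Start with the closed space $W_0=\{0\}$. At the $l$-th reading $g$, add $g-\E g$ to $W_{l-1}$. As long as the resulting space is not closed, add a lattice vector that violates the definition, chosen by a fixed rule. Call the result $W_l$, and put $W=W_K$ and $k=\dim W$.

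This process stops quickly. The number $2^{n\dim V}D(V)$ is at least $1$ for every space $V$ that occurs, because its square is a nonzero Gram determinant of integer vectors. Adding a vector at distance $d>0$ from $V$ multiplies this number by at most $2^nd$. The factor is at most $2^nN^B$ for a reading and at most $1/2$ for any other added vector. Therefore
\begin{equation}\label{eq:dimension}
k\le CK\log N,\qquad D(W)\le(2^nN^B)^K.
\end{equation}

\subsection{Path Probability}\label{sec:path}
We call $(W,y)$, with $y=P_WJ$, the \emph{path} of the procedure. It determines all the answers and all the spaces $W_l$, by induction on $l$. Since $\ip{g}{\phi(\bm\xi)-\phi(\bm1)}\in\Z$ for $g\in\cL$, we have
\[
P_{W_l}J\in\Gamma_l:=M\,P_{W_l}\phi(\bm1)+(\cL\cap W_l)^*,
\]
where the star denotes the dual lattice. Let $U_l$ be the orthogonal complement of $W_{l-1}$ in $W_l$, and put $\cL_l=P_{U_l}(\cL\cap W_l)$. A basis of $\cL\cap W_{l-1}$ extends to a basis of $\cL\cap W_l$. Hence, for each $y_{l-1}\in\Gamma_{l-1}$, the vectors $w\in U_l$ with $y_{l-1}+w\in\Gamma_l$ form a coset of $\cL_l^*$. For the same reason, the covolumes of the $\cL_l$ have product $D(W)$.

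\begin{definition}\label{def:surrogate}
Let $Z$ be a standard Gaussian vector in $\cP$, independent of everything else, and put
\[
G_j=\phi(\bm\xi^1)+\dots+\phi(\bm\xi^{j+1})+\sqrt M\,Z.
\]
The \emph{surrogate run} starts from $y_0=0$. At the $l$-th reading $g$, it takes the $w\in U_l$ nearest to $P_{U_l}G_j$ subject to $y_{l-1}+w\in\Gamma_l$. It sets $y_l=y_{l-1}+w$ and returns the integer $\ip{g-\E g}{y_l}+M\,\E g$. Its path is $(W,y_K)$, and its law is denoted by $\PP_j$.
\end{definition}

The surrogate run uses $G_j$ only through $k$ adaptive linear measurements. Since $W_{l-1}$ is closed, the nonzero vectors of $\cL_l$ have length at least $2^{-n-1}$. By (F2), the product of the Voronoi cells of the $\cL_l^*$ has radius at most $2^nk$. Consequently,
\begin{equation}\label{eq:rounding}
\text{the surrogate answers are those obtained from $G_j+e$ in place of $J$, where }|e|\le2^nk.
\end{equation}
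Up to a null set, a given path $(W,y)$ occurs exactly when $P_WG_j-y$ lies in this product of cells. The product is symmetric about the origin and has volume $1/D(W)$. Jensen's inequality gives
\begin{equation}\label{eq:lower}
\PP_j(\text{path}=(W,y))\ge e^{-4^nk^2/(2M)}\;\E\,\Phi_W\Bigl(y-\sum_{\mu\le j+1}X_\mu\Bigr),
\end{equation}
where
\[
X_\mu=P_W\phi(\bm\xi^\mu),\qquad\Phi_W(v)=\frac{e^{-|v|^2/(2M)}}{(2\pi M)^{k/2}D(W)}.
\]

We need a matching upper bound in the Hebbian network. Suppose $K\le N^{1+a}$, and fix $a'$ with $0<a<a'<(n-2)/(n+3)$. For a large constant $C_1$, put
\[
\cK=N^{1+a'},\qquad s=C_1\cK N^{-n/2},\qquad j_0=\lfloor N/\log^2N\rfloor.
\]
By (\ref{eq:dimension}), $\log D(W)+k\log(2\pi M)\le\cK$. Since $a'<(n-2)/6$ and $a'<(n-2)/(n+2)$, we have
\begin{equation}\label{eq:scales}
Ms^3+\cK s+\cK^2/M=o(N),\qquad\cK=o(Ms),\qquad\cK=o(j_0s^{-2/n}).
\end{equation}

\begin{lemma}\label{lem:llt}
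Fix a closed space $W$ satisfying (\ref{eq:dimension}) and a vector $v\in W$ with $|v|\le sM$. Let $X'_1,\dots,X'_{M'}$ be independent copies of $P_W\phi(\bm\xi)$, where $\bm\xi$ is uniform and $M-j_0\le M'\le M$. Then, uniformly,
\[
\PP\Bigl(\sum_\mu X'_\mu=v\ \text{ and }\ \ip{v}{X'_\mu}\le M\text{ for all }\mu\Bigr)\le e^{o(N)}\Phi_W(v).
\]
\end{lemma}
The proof is in Appendix~\ref{app:llt}. The second condition in the event excludes patterns that are aligned with the path. Such patterns are kept explicitly in $G_j$.

\subsection{The Gaussian Model}
Write $\bar{\bm\xi}=\bm\xi^1/\sqrt N$, and consider the tensor
\begin{equation}\label{eq:Y}
Y=\theta\,\bar{\bm\xi}^{\otimes n}+Z',\qquad n\theta^2/N\to\lambda,
\end{equation}
where $Z'$ has $N^n$ independent standard Gaussian entries. With $\theta^2=N^n/(n!M)$, the coordinates of top degree of $G_0$ can be realized as
\begin{equation}\label{eq:embed}
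(G_0)_S=\sqrt{M/n!}\sum_{\text{orderings }(i_1,\dots,i_n)\text{ of }S}Y_{i_1\cdots i_n},\qquad|S|=n.
\end{equation}
To pass through the factor $e^{o(N)}$, we need the optimality of AMP in this model with an exponentially small error probability. Appendix~\ref{app:gauss} proves it in the following form.

\begin{proposition}\label{prop:gauss}
Suppose that an algorithm receives the cue, makes $o(N^2)$ adaptive real linear measurements of $Y$, and outputs $\hat{\bm h}\in[-1,1]^N$. For every $\varepsilon>0$, the event that its overlap exceeds $\mopt(\alpha-)+\varepsilon$ is negligible.
\end{proposition}

%--------------------------------------------------
\section{Main Results}

\begin{theorem}[Gaussian comparison]\label{thm:comparison}
Fix $n\ge3$, $\alpha>0$, $B\ge n$ and $0<a<(n-2)/(n+3)$. Consider a procedure with budget at most $N^{1+a}$ and an event $E$ determined by $\bm\xi^1$, the cue, the private randomness and the answers. Then
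\[
\PP(E)\le e^{o(N)}\max_{0\le j<N/\log^2N}\PP_j(E)+e^{-N},
\]
where $o(N)$ is uniform in the procedure and in $E$.
\end{theorem}

The proof is in Appendix~\ref{app:comparison}. We next describe the rule that attains the optimum. Let $w_1,\dots,w_n$ solve the Vandermonde system
\begin{equation}\label{eq:weights}
\sum_{\nu=1}^nw_\nu(\nu/n)^d=\bm1_{d=n-1},\qquad d=0,\dots,n-1.
\end{equation}
Fix integers $R$ and $L$, and start from $\bm z^{(0)}=b\bm h^{(0)}$ and $\bm U^{(-1)}=0$. In round $t$, put $\bm x^{(t)}=\tanh\bm z^{(t)}$. For $\nu\le n$ and $l\le L$, draw independent binary states $\bm h^{\nu,l}$ with independent coordinates and mean $(\nu/n)\bm x^{(t)}$. Then set
\begin{equation}\label{eq:rule}
\bm U^{(t)}=\frac1L\sum_{\nu,l}w_\nu\,\bm u(\bm h^{\nu,l}),\qquad
\bm z^{(t+1)}=\bm z^{(t)}+\lambda\,\Pi_t^\perp\bigl(\bm U^{(t)}-\bm U^{(t-1)}\bigr)+\Delta_t\bm x^{(t)}.
\end{equation}
Here $\Pi_t^\perp$ projects onto the orthogonal complement of $\bm x^{(0)},\dots,\bm x^{(t)}$. The output is $\sgn\bm z^{(R)}$, and the rule uses $nLR$ sweeps.

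\begin{theorem}[Optimal overlap]\label{thm:optimal}
Fix $n\ge3$, $\alpha>0$, $m_0\in(0,1)$, $B\ge n$, $0<a<(n-2)/(n+3)$ and $\varepsilon>0$. There are $c>0$ and integers $R,L$ such that the following hold for all large $N$.
\begin{itemize}
\item[(i)] Every procedure with budget at most $N^{1+a}$ has overlap at most $\mopt(\alpha-)+\varepsilon$ with probability at least $1-e^{-cN}$.
\item[(ii)] The rule (\ref{eq:rule}) has overlap at least $\mopt(\alpha)-\varepsilon$ with probability at least $1-e^{-cN}$.
\end{itemize}
For each $m_0$, we have $\mopt(\alpha-)=\mopt(\alpha)$ for all but countably many $\alpha$.
\end{theorem}

\begin{proof}[Proof of (i)]
For each $N$, take a procedure that nearly maximizes the probability in question. By Theorem~\ref{thm:comparison}, it suffices to show that the event is negligible under $\PP_j$, for any $j=j(N)$.

Reveal $\bm\xi^2,\dots,\bm\xi^{j+1}$. The surrogate run is then an algorithm that makes $k=o(N^2)$ linear measurements of $G_0$. The coordinates of $\phi(\bm\xi^1)/\sqrt M$ of degree less than $n$ have total squared norm $O(1)$. By the Gaussian shift inequality (\ref{eq:shift}) of Appendix~\ref{app:gauss}, deleting them from the mean does not change which events are negligible. After this deletion, (\ref{eq:embed}) shows that each measurement can be computed from one linear measurement of $Y$ and independent randomness. Proposition~\ref{prop:gauss} applies.
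\end{proof}

Part (ii) is proved in Appendix~\ref{app:rule}. Since $c$ is uniform in the procedure, a union bound extends (i) to all intermediate states. In particular, outside a negligible event, the overlap of the zero-temperature sign dynamics stays below $\mopt(\alpha-)+\varepsilon$ throughout the first $N^a$ sweeps. This holds for both parallel and asynchronous updates.

%--------------------------------------------------
\section{Discussion}

\subsection{The Attraction Basin at Small Load}
Put
\[
\bar q=((n-2)!\,\alpha)^{1/(n-2)},\qquad m_c(\alpha)=\sqrt{\frac{n-2}{n-1}\,\bar q}.
\]

\begin{corollary}\label{cor:basin}
Let $n,B,a$ be as in Theorem~\ref{thm:optimal}, and let $m_0=\omega\,m_c(\alpha)\in(0,1)$. The following hold outside negligible events.
\begin{itemize}
\item[(i)] If $\omega<1$, a procedure with budget $N^{1+a}$ has overlap at most $\sqrt{\bar q}+\varepsilon$, for any fixed $\varepsilon>0$.
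\item[(ii)] If $\omega>1$ and $\alpha<\alpha_0(n,\omega)$, the rule (\ref{eq:rule}) with suitable fixed $R,L$ has overlap at least $1-e^{-c/\alpha}$, where $c=c(n,\omega)>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Note that $(n-1)\lambda\bar q^{\,n-2}=1$. By (\ref{eq:Qprime}), $1-2Q\le Q'\le1$, and so
\[
m_0^2+(1-2Q(\gamma))\gamma\le Q(\gamma)\le m_0^2+\gamma.
\]
If $\omega<1$, then $Q(\lambda\bar q^{\,n-1})\le m_0^2+\bar q/(n-1)<\bar q$. The strict inequality survives a small increase of $\lambda$. By induction all $q_t$ are then at most $\bar q$. Since $\mathsf m\le\sqrt Q$, part (i) follows.

Let $\omega>1$, and choose $\delta\in(0,1/2)$ with $(1-2\delta)^{-1/(n-2)}<\omega^2$. If $Q(\gamma_*)\le\delta$, then
\[
m_0^2\le\max_{q\ge0}\{q-(1-2\delta)\lambda q^{n-1}\}=(1-2\delta)^{-1/(n-2)}m_c^2,
\]
which is false. Hence $\gamma_*\ge\lambda\delta^{n-1}$. Ignoring the cue in the scalar channel gives $\mathsf m(\gamma)\ge\erf\sqrt{\gamma/2}\ge1-e^{-\gamma/2}$, and part (ii) follows.
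\end{proof}

For $n=3$ the critical cue is $\sqrt{\alpha/2}$. Below it, no procedure within the budget gets appreciably beyond overlap $\sqrt\alpha$. A fixed factor above it, recall is almost perfect when $\alpha$ is small.

\subsection{Connection to Related Analyses}
\citet{Mimura2025} approximate the sign dynamics by the map $m\mapsto\erf\bigl(m^{n-1}/\sqrt{2(2n-3)!!\,\alpha}\bigr)$. At small load, its basin boundary satisfies $m^{2n-4}\sim\frac\pi2(2n-3)!!\,\alpha$. For a given weak cue, the largest load allowed by Corollary~\ref{cor:basin} is greater by the asymptotic factor
\[
\frac\pi2\,\frac{(2n-3)!!}{(n-2)!}\Bigl(\frac{n-1}{n-2}\Bigr)^{n-2}.
\]
This is $3\pi$ for $n=3$ and $135\pi/16$ for $n=4$. The comparison is with their approximate map, which omits the retarded self-interaction.

Each feature of (\ref{eq:rule}) corresponds to a term in their effective process. The projection removes the retarded self-interaction, which is a combination of earlier states. The difference of successive fields isolates the new part of the noise. The weights (\ref{eq:weights}) cancel the crosstalk of lower degree that the diagonal terms create.

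Theorem~\ref{thm:optimal}(i) also covers the model of Gardner and of Abbott and Arian, whose field is (\ref{eq:field}) with all terms containing a repeated index removed. Appendix~\ref{app:rule} proves (ii) for that field as well. The two models therefore have the same optimal overlap, although their sign dynamics have different noise variances.

%--------------------------------------------------
\section{Conclusion}
For random patterns, a random cue and $n\ge3$, we have determined the best overlap attainable with $N^{1+a}$ exact readings, where $0<a<(n-2)/(n+3)$, apart from countably many loads for each cue strength. A bounded number of sweeps achieves, to any fixed accuracy, all that $N^a$ sweeps can. The reason is that on this time scale no rule gains from the non-Gaussian structure of the crosstalk.

The exponent comes from (\ref{eq:scales}), and we do not claim that it is sharp. The Gaussian part of the argument allows $o(N)$ sweeps. Our results also leave open the long-time limit of the sign dynamics itself, for which they give only an upper bound.

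%--------------------------------------------------
%--------------------------------------------------
\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
Write $[t]$ for the distance from $t\in\R$ to $\Z$. We prove the following claim by induction on $d$.

\emph{There is $\delta_d>0$, independent of $N$, such that if $\deg g\le d$ and $\E[g]^2\le\delta\le\delta_d$, then $\E(g-H)^2\le13\delta$ for some integer-valued polynomial $H$ of degree at most $d$.}

Here $\E[g]^2$ is the mean of $[g]^2$. The case $d=0$ is clear. For $d\ge1$, use the variables $x_i=(1-\xi_i)/2\in\{0,1\}$, and put $\partial_ig=g|_{x_i=1}-g|_{x_i=0}$. This polynomial in the other variables has degree at most $d-1$, and $\E[\partial_ig]^2\le4\delta$. By induction there is an integer-valued $H_i$ of degree at most $d-1$, not depending on $x_i$, with $\E(\partial_ig-H_i)^2\le52\delta$.

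The operator $\partial_j$ has norm at most $2$ on $L^2$. Hence the integer-valued polynomial $\partial_jH_i-\partial_iH_j$ has $L^2$ norm at most $4\sqrt{52\delta}$. By (F1) it vanishes if $\delta_d$ is small. The coefficient of $x_{S\setminus\{i\}}$ in $H_i$ is therefore an integer $a_S$ that does not depend on the choice of $i\in S$. Put $f=g-\sum_{S\ne\emptyset}a_Sx_S$. Then
\[
\E[f]^2\le\delta,\qquad\E(\partial_if)^2\le52\delta\quad\text{for all }i.
\]
Let $x'$ be an independent copy of $x$, and let $x^{l}$ agree with $x'$ in the first $l$ coordinates and with $x$ in the others. Put $V_l=\E(f(x)-f(x^l))^2$. Every real $t$ satisfies $t^2\le[t]^2+4t^4$, so (F1) gives
\[
V_l\le4\delta+4\cdot9^dV_l^2.
\]
Thus either $V_l\le8\delta$ or $V_l\ge9^{-d}/8$. But $V_0=0$ and $|\sqrt{V_l}-\sqrt{V_{l-1}}|\le\sqrt{52\delta}$. For small $\delta_d$, the first alternative therefore holds for every $l$. Hence $\Var f=V_N/2\le4\delta$, and $[\E f]\le3\sqrt\delta$. Subtracting the integer nearest to $\E f$ proves the claim.

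Given $g\in\cP$, add a constant to it so that $\E e^{2\pi\mathrm ig}$ is real and nonnegative. Then
\[
1-|\E e^{2\pi\mathrm ig}|^2\ge\E(1-\cos2\pi g)\ge8\,\E[g]^2.
\]
If $\E[g]^2\le\delta_n$, the claim gives $\dist(g-\E g,\cL)^2\le13\,\E[g]^2$. Otherwise the right side is at least $8\delta_n$. \qed

\section{Proof of Lemma~\ref{lem:llt}}\label{app:llt}
\emph{Tilting.} The polynomial $f(\bm\xi)=\ip{v}{\phi(\bm\xi)}/M$ has mean zero and $L^2$ norm $|v|/M\le s$. For all real $t$,
\[
|e^t\bm1_{t\le1}-1|\le2|t|,\qquad|e^t\bm1_{t\le1}-1-t-t^2/2|\le C|t|^3.
\]
By (F1), $A:=\E e^f\bm1_{f\le1}=1+|v|^2/(2M^2)+O(s^3)$. Let $\PP_w$ be the law with density $w=e^f\bm1_{f\le1}/A$. We have $w\le3$ and $\E(w-1)^2\le Cs^2$. Also $w\ge1/3$ outside a set of probability $Cs^4$. The probability in the lemma equals
\begin{equation}\label{eq:tilt}
e^{-|v|^2/M}A^{M'}\,\PP_w\Bigl(\sum X'_\mu=v\Bigr)\le e^{-|v|^2/(2M)+CMs^3}\,\PP_w\Bigl(\sum X'_\mu=v\Bigr).
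\end{equation}

\emph{Fourier inversion.} The sum takes its values in a coset of $(\cL\cap W)^*$. Let $\mathcal V$ be the Voronoi cell of $\cL\cap W$, and put $\chi(g)=\E_we^{2\pi\mathrm ig}$. Then
\[
\PP_w\Bigl(\sum X'_\mu=v\Bigr)\le\frac1{D(W)}\int_{\mathcal V}|\chi(g)|^{M'}dg
\le\frac1{D(W)}\int_{\mathcal V}e^{-M'(1-|\chi(g)|^2)/2}\,dg.
\]
For two independent samples $\bm\xi,\bm\xi'$ from $\PP_w$,
\begin{equation}\label{eq:cos}
1-|\chi(g)|^2=\E_w\bigl(1-\cos2\pi(g(\bm\xi)-g(\bm\xi'))\bigr).
\end{equation}

Suppose first that $|g|^2\le s$. Cauchy--Schwarz and (F1) give $\Var_wg\ge(1-Cs)|g|^2$ and $\E_wg^4\le C|g|^4$. So (\ref{eq:cos}) is at least $4\pi^2(1-Cs)|g|^2$. This region contributes to the integral at most
\[
(2\pi M'(1-Cs))^{-k/2}\le(2\pi M)^{-k/2}e^{Cks+Ckj_0/M}=(2\pi M)^{-k/2}e^{o(N)}.
\]

Suppose next that $g\in\mathcal V$ and $|g|^2>s$. The point of $\cL\cap W$ nearest to $g$ is $0$. Since $W$ is closed, $\dist(g,\cL)\ge\min\{|g|,2^{-n-1}\}\ge\sqrt s$. By the lower bound on $w$ and Lemma~\ref{lem:rigid}, (\ref{eq:cos}) is at least
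\[
\tfrac19\bigl(1-|\E e^{2\pi\mathrm ig}|^2-Cs^4\bigr)\ge cs.
\]
This region contributes at most $D(W)e^{-cMs}$, which is less than $(2\pi M)^{-k/2}$ because $\cK=o(Ms)$. Substitution in (\ref{eq:tilt}) and the bound $Ms^3=o(N)$ finish the proof. \qed

\section{Proof of Theorem~\ref{thm:comparison}}\label{app:comparison}
We keep the conditioning of Section~\ref{sec:lattice}. The event $E$ is then a set of paths.

\emph{Step 1: the number of paths.} In the Hebbian network there are at most $(2MN^B+1)^K$ sequences of answers, and each determines $W$. Given $W$, the vector $y$ lies in a coset of $(\cL\cap W)^*$ and has length at most $MN^{n/2}$. The Voronoi cells of this coset have volume $1/D(W)$ and, by (F2), radius at most $2^nk$. Comparing volumes, there are at most $D(W)(2MN^{n/2}+2^{n+1}k)^k$ choices of $y$. By (\ref{eq:dimension}), the number of possible paths is at most $e^{CK\log^2N}\le e^{\cK}$.

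\emph{Step 2: partial sums are short.} Let $g\in\cP$ be a unit vector. Its values are at most $N^{n/2}$ in absolute value. For $\tau=c'N^{1-n/2}$ this gives $\tau|g(\bm\xi)|\le c'|g(\bm\xi)|^{2/n}$. If $c'$ is small, (F1) implies $\E e^{\tau g}\le1+C\tau^2$. Hence, for any fixed set $I\subset\{2,\dots,M\}$,
\[
\PP\Bigl(\sum_{\mu\ge2,\ \mu\notin I}g(\bm\xi^\mu)>sM/2\Bigr)\le e^{CN-\tau sM/2}\le e^{CN-cC_1\cK}.
\]
Take a union bound over the possible $W$, over a $1/2$-net of the unit sphere of $W$ with at most $5^k$ points, and over the $e^{o(N)}$ sets $I$ with $|I|\le j_0$. If $C_1$ is large, then with probability at least $1-e^{-2N}$,
\begin{equation}\label{eq:short}
\Bigl|\sum_{\mu\ge2,\ \mu\notin I}X_\mu\Bigr|\le sM\qquad\text{for all such $W$ and $I$.}
\end{equation}

\emph{Step 3: removal of aligned patterns.} Given the path $(W,y)$, put $v_0=y-X_1$. If some index $\mu\ge2$ not yet removed has $\ip{v_l}{X_\mu}>M$, remove it and put $v_{l+1}=v_l-X_\mu$. Otherwise stop. On the event (\ref{eq:short}), $|v_l|\le sM$ for $l\le j_0$.

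Now fix a possible path and distinct indices $\mu_1,\dots,\mu_{j_0}\ge2$. Define $v_l=y-X_1-X_{\mu_1}-\dots-X_{\mu_l}$ from this fixed $y$, without conditioning on the path. Then $X_{\mu_{l+1}}$ is independent of the patterns that determine $v_0,\dots,v_l$. By (F1),
\[
\PP\bigl(|v_l|\le sM\text{ and }\ip{v_l}{X_{\mu_{l+1}}}>M\text{ for all }l<j_0\bigr)\le\bigl(Ce^{-cs^{-2/n}}\bigr)^{j_0}.
\]
There are at most $e^{\cK}M^{j_0}$ choices of path and indices. By (\ref{eq:scales}), the sum of these probabilities is at most $e^{-2N}$. So, on an event $\Omega$ of probability at least $1-e^{-N}$, the removal stops after some number $j<j_0$ of steps. At that point $|v_j|\le sM$, the remaining $X_\mu$ sum to $v_j$, and each of them satisfies $\ip{v_j}{X_\mu}\le M$.

\emph{Step 4: comparison.} Fix a possible path. Sum over $j$ and over the removed indices, condition on the removed patterns, and apply Lemma~\ref{lem:llt} to the others. By exchangeability,
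\[
\PP(\Omega,\ \text{path}=(W,y))\le e^{o(N)}\sum_{j<j_0}M^j\;\E\,\Phi_W\Bigl(y-\sum_{\mu\le j+1}X_\mu\Bigr).
\]
We have $M^{j_0}=e^{o(N)}$ and $k^2/M=o(N)$. By (\ref{eq:lower}), the right side is at most $e^{o(N)}\sum_{j<j_0}\PP_j(\text{path}=(W,y))$. Sum over the paths in $E$, and average over $\bm\xi^1$, the cue and the private randomness. Finally, bound the sum over $j$ by $j_0$ times its largest term. \qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
We write $\bm\xi=\bm\xi^1$. We first give the algorithm finitely many rounds of AMP for free, after which the posterior is close to a product measure. We then show that $o(N^2)$ further measurements cannot improve on that product measure.

\subsection{Changing a Gaussian Mean}
Let $P$ and $P'$ be Gaussian laws with identity covariance whose means differ by a vector $\Lambda$. Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
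P(E)\le e^{|\Lambda|^2/2}P'(E)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $P$ and $P'$ be laws of a pair $(X,X')$. Suppose that every $P'$-negligible event concerning $X$ is $P$-negligible. Suppose also that, given $X$, the vector $X'$ is Gaussian with identity covariance under both laws, on a space determined by $X$, with means differing by $\Lambda(X)$. If $P'(E)\le e^{-cN}$ and $\{|\Lambda|^2>cN/4\}$ is $P$-negligible, then $E$ is $P$-negligible.
\end{lemma}
\begin{proof}
By Markov's inequality, $P'(E\mid X)\le e^{-cN/2}$ outside a negligible set of values of $X$. If also $|\Lambda|^2\le cN/4$, then (\ref{eq:shift}) gives $P(E\mid X)\le e^{-cN/8}$.
\end{proof}

\subsection{Orthogonal Rounds}\label{app:rounds}
Put $\bm z^{(0)}=b\bm h^{(0)}$, $\bm x^{(t)}=\tanh\bm z^{(t)}$ and $p_t=\bm x^{(t)}/\sqrt N$. Let $V_t$ be the span of $p_0,\dots,p_t$, and let $\Pi_t^\perp$ be the projection onto $V_t^\perp$. Let $d_0,d_1,\dots$ be the Gram--Schmidt orthonormalization of $p_0^{\otimes(n-1)},p_1^{\otimes(n-1)},\dots$. Define
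\[
I_t:V_t^\perp\to(\R^N)^{\otimes n},\qquad I_tv=n^{-1/2}\sum_{\ell=1}^nv\otimes_\ell d_t,
\]
where $\otimes_\ell$ places $v$ in slot $\ell$. These maps are isometries with mutually orthogonal ranges. Indeed, terms with different slots are orthogonal because $d_{t'}\in V_t^{\otimes(n-1)}$ for $t'\le t$. Terms with the same slot from different rounds are orthogonal because the $d_t$ are.

With $\zeta_t$ an independent standard Gaussian vector in $V_t$, set
\begin{equation}\label{eq:rounds}
\bm z^{(t+1)}=\bm z^{(t)}+\sqrt{\Delta_t}\,(I_t^*Y+\zeta_t)+\Delta_t\bm x^{(t)}.
\end{equation}
Given $\bm\xi$ and the past, the increment is Gaussian with covariance $\Delta_t\,\mathrm{Id}$ and mean
\begin{equation}\label{eq:mean}
\theta\sqrt{n\Delta_t}\,\ip{d_t}{\bar{\bm\xi}^{\otimes(n-1)}}\,\Pi_t^\perp\bar{\bm\xi}+\Delta_t\bm x^{(t)}.
\end{equation}
In particular the $p_t$ are almost surely linearly independent, so the construction is well defined. We call the law of $(\bm\xi,\bm z^{(0)},\bm z^{(1)},\dots)$ \emph{ideal} when (\ref{eq:mean}) is replaced by $\Delta_t\bm\xi$. Under the ideal law the sites are independent copies of the scalar channel. Given $\bm z^{(0)},\dots,\bm z^{(t)}$, the coordinates of $\bm\xi$ are then independent with mean $\bm x^{(t)}$.

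\begin{lemma}\label{lem:rounds}
For fixed $t$, an event concerning $(\bm\xi,\bm z^{(0)},\dots,\bm z^{(t)})$ that is negligible under the ideal law is negligible under (\ref{eq:rounds}).
\end{lemma}
\begin{proof}
The laws agree for $t=0$. Assume the statement for $t$. Hoeffding's inequality under the ideal law then gives, under both laws,
\begin{equation}\label{eq:gram}
\ip{p_{t'}}{p_{t''}}\approx\ip{p_{t'}}{\bar{\bm\xi}}\approx q_{t'}\qquad(t'\le t''\le t).
\end{equation}
The $q_t$ are positive and strictly increasing, so the limiting Gram matrices of the $p_{t'}$ and of their tensor powers are invertible. With $p_{-1}=0$, it follows that
\begin{equation}\label{eq:d}
\Pi_t^\perp\bar{\bm\xi}\approx\bar{\bm\xi}-p_t,\qquad
\sqrt{\Delta_t/\lambda}\;d_t\approx p_t^{\otimes(n-1)}-p_{t-1}^{\otimes(n-1)},\qquad
\ip{d_t}{\bar{\bm\xi}^{\otimes(n-1)}}\approx\sqrt{\Delta_t/\lambda}.
\end{equation}
Since $n\theta^2/N\to\lambda$, the mean (\ref{eq:mean}) divided by $\sqrt N$ is $\approx\Delta_t\bar{\bm\xi}$. Lemma~\ref{lem:shift} gives the statement for $t+1$.
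\end{proof}

\subsection{A Stable Product Measure Cannot Be Improved}
In this subsection $\bm x\in[-1,1]^N$ is fixed, and $\bm\xi$ has the product law $\pi$ with mean $\bm x$. Put $p=\bm x/\sqrt N$ and $r=\bar{\bm\xi}-p$, so that $|r|\le2$. Define
\[
\sigma=\sum_{S\subset[n],\,|S|\ge2}r^{\otimes S}\otimes p^{\otimes S^c},\qquad
A=\lambda(n-1)|p|^{2(n-2)},\qquad\kappa=\frac1N\sum_i(1-x_i^2)^2.
\]
Thus $\sigma$ is the part of $(p+r)^{\otimes n}$ of degree at least two in $r$.

\begin{lemma}\label{lem:local}
Fix $\delta,\varepsilon>0$ and a sequence $k=o(N^2)$. There is $c>0$ with the following property for all large $N$. If $A\kappa\le1-\delta$, and an algorithm makes $k$ adaptive linear measurements of $\theta\sigma+Z'$ and outputs $v$ with $|v|\le1$, then $\PP(\ip vr\ge\varepsilon)\le e^{-cN}$.
\end{lemma}

\begin{proof}
We may fix the randomness of the algorithm and orthonormalize its measurement directions $e_1,e_2,\dots$. Let $y_1,y_2,\dots$ be the answers, and let $P_l$ be the projection onto the span of $e_1,\dots,e_l$. Given $\bm\xi$, the first $l$ answers have density
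\[
\mathsf L(\bm\xi,y)=\exp\Bigl(\theta\sum_{i\le l}y_i\ip{e_i}{\sigma}-\tfrac12\theta^2|P_l\sigma|^2\Bigr)
\]
with respect to the standard Gaussian law $\mathsf G$.

\emph{Step 1. There is $\eta>0$ such that for every $\varepsilon>0$ there is $c(\varepsilon)>0$ with}
\begin{equation}\label{eq:step1}
\PP(\ip vr\ge\varepsilon,\ |P_l\sigma|^2\le\eta)\le e^{-c(\varepsilon)N}
\end{equation}
\emph{for large $N$, uniformly over $\bm x$ with $A\kappa\le1-\delta$, over $l$, and over algorithms with $l$ measurements.}

For two copies $\bm\xi,\bm\xi'$, put $\rho=\ip r{r'}$. Expansion of $\ip\sigma{\sigma'}$ gives
\begin{equation}\label{eq:kernel}
\theta^2\ip\sigma{\sigma'}/N\le A\rho^2/2+C_2|\rho|^3+C_2(|\ip rp|+|\ip{r'}p|)+o(1).
\end{equation}
Choose $\rho_0\in(0,1/2]$, depending only on $n,\lambda,\delta$, so that $\kappa'=\kappa+2\rho_0$ satisfies $(A+2C_2\rho_0)\kappa'\le1-\delta/2$. Note that $\kappa'\le2$. Choose $\eta$ with $(1+\lambda)\eta<\rho_0^2/4$. Bernstein's inequality gives
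\begin{equation}\label{eq:bernstein}
\pi^{\otimes2}(|\rho|\ge t)\le2e^{-Nt^2/(2\kappa')}\qquad(0\le t\le\rho_0).
\end{equation}

Suppose that (\ref{eq:step1}) fails. Along a subsequence there are then deterministic algorithms for which the event $E$ in (\ref{eq:step1}) has probability $e^{-o(N)}$. By Hoeffding's inequality, we may add to $E$ a condition $|\ip rp|\le o(1)$ and keep this property.

Condition on $E$. The answers then have density $\ell(y)=\pi(\bm1_E\mathsf L)/\PP(E)$. Draw $\bm\xi$ and $\bm\xi'$ independently from the resulting posterior given $y$, and call the joint law $\tilde\PP$. With respect to $\pi^{\otimes2}\otimes\mathsf G$, it has density
\[
\frac{\bm1_E\bm1_E'\,\mathsf L\mathsf L'}{\PP(E)^2\,\ell(y)}.
\]
Let $\PP^{(2)}$ be the law under which $\bm\xi,\bm\xi'$ are independent and the algorithm measures $\theta(\sigma+\sigma')+Z'$. Its density is $\mathsf L\mathsf L'\exp(-\theta^2\ip{P_l\sigma}{P_l\sigma'})$. Hence, on the support of $\tilde\PP$,
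\begin{equation}\label{eq:ratio}
\log\frac{d\tilde\PP}{d\PP^{(2)}}=\theta^2\ip{P_l\sigma}{P_l\sigma'}-\log\ell(y)+o(N).
\end{equation}

We have $\tilde\PP(\ell<e^{-\eta N})\le e^{-\eta N}$. Outside this event, (\ref{eq:ratio}) is at most $(1+\lambda)\eta N+o(N)$. By (\ref{eq:bernstein}) and the choice of $\eta$, it follows that $\tilde\PP(|\rho|>\rho_0)\to0$.

Next take the expectation of (\ref{eq:ratio}). The term $\tilde\E\log\ell$ is a relative entropy, so it is nonnegative. Conditional independence gives
\[
\tilde\E\bigl[\ip{P_l\sigma}{P_l\sigma'}\mid y\bigr]=\bigl|P_l\tilde\E[\sigma\mid y]\bigr|^2\le\tilde\E\bigl[\ip\sigma{\sigma'}\mid y\bigr].
\]
So the law of $(\bm\xi,\bm\xi')$ under $\tilde\PP$ has relative entropy at most $\theta^2\tilde\E\ip\sigma{\sigma'}+o(N)$ with respect to $\pi^{\otimes2}$.

For a lower bound, put $\psi=N\min\{\rho^2,\rho_0^2\}/(2\kappa')\le N$. By (\ref{eq:bernstein}), $\pi^{\otimes2}(e^\psi)\le1+2N$. The variational formula shows that the relative entropy is at least $\tilde\E\psi-\log(1+2N)$. Together with (\ref{eq:kernel}) and $\tilde\PP(|\rho|>\rho_0)\to0$, this gives
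\[
\Bigl(\frac1{2\kappa'}-\frac A2-C_2\rho_0\Bigr)\tilde\E\rho^2\le o(1).
\]
The coefficient is at least $\delta/8$, so $\tilde\E\rho^2\to0$. But $v$ is a function of $y$ and $\ip vr\ge\varepsilon$ on $E$. Thus $\tilde\E\rho=\tilde\E|\tilde\E[r\mid y]|^2\ge\varepsilon^2$, a contradiction.

\emph{Step 2. Let $E_l=\{|P_l\sigma|^2\le\eta\}$. For $j\ge1$ and $\beta>0$ there is $c>0$, with the same uniformity, such that the following holds. If $T$ is a linear map on $(\R^N)^{\otimes j}$, determined by $y_1,\dots,y_l$, with $\|T\|_{\mathrm{op}}\le1$ and $\|T\|_{\mathrm{HS}}^2\le cN^j$, then}
\[
\PP(E_l,\ |Tr^{\otimes j}|\ge\beta)\le e^{-cN}.
\]

We use induction on $j$. Put $\varepsilon'=2^{-j}\beta$. Choose $\tau\in(0,1]$ with $4j\tau^2\le c(\varepsilon')/2$, and put $\beta'=(\tau/2)^j\beta/4$. Let $g_1,\dots,g_j$ be independent Gaussian vectors with mean zero and covariance $\mathrm{Id}/N$. For nonempty $S\subset[j]$,
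\begin{equation}\label{eq:partial}
\E_g\Bigl|T\Bigl(\bigotimes_{i\in S}g_i\otimes r^{\otimes S^c}\Bigr)\Bigr|^2=|T_S\,r^{\otimes(j-|S|)}|^2.
\end{equation}
Here $T_S$ lists the values of $T$ with all choices of basis vectors in the slots $S$, multiplied by $N^{-|S|/2}$. It has operator norm at most $1$, and $\|T_S\|_{\mathrm{HS}}^2=N^{-|S|}\|T\|_{\mathrm{HS}}^2$.

Take $c$ small. For $S=[j]$, (\ref{eq:partial}) is at most $c\le\beta'^2$. For the other sets $S$, which exist only when $j>1$, the induction hypothesis bounds (\ref{eq:partial}) by $\beta'^2$ on $E_l$, outside a negligible event. Let $E'$ be the event that $E_l$ and all these bounds hold and that $|Tr^{\otimes j}|\ge\beta$. It remains to show that $E'$ is negligible.

On $E'$, expansion of the product and Markov's inequality show that $T\bigotimes_i(r+g_i/\tau)$ is within $\beta/2$ of $Tr^{\otimes j}$ with probability at least $1/2$ over the $g_i$. By (\ref{eq:shift}), the same is true of
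\[
w=T\bigotimes_i(g_i/\tau)
\]
with probability at least $e^{-4j\tau^2N}/4$. The algorithm can compute $w$ without knowing $r$.

When $w$ is this close, the tensor $F=T^*w/|w|$ satisfies $|F|\le1$ and $\ip F{r^{\otimes j}}\ge\beta/2$. View $F$ as a map from $\R^N$ to $(\R^N)^{\otimes(j-1)}$. Then $|Fr|\ge\varepsilon'$. Its squared singular values sum to at most $1$, so one of its right singular vectors $v$ has $|\ip vr|\ge\varepsilon'$. Let the algorithm output one of the $2N$ signed singular vectors at random. By (\ref{eq:step1}),
\[
\PP(E')\,\frac{e^{-c(\varepsilon')N/2}}{8N}\le e^{-c(\varepsilon')N}.
\]
This completes the induction.

\emph{Step 3.} If $|P_k\sigma|^2>\eta$, there is an $l<k$ for which $E_l$ holds and $|P_{l+1}\sigma|^2>\eta$. For some $S\subset[n]$ with $|S|\ge2$, the map $T=P_{l+1}(\,\cdot\otimes p^{\otimes S^c})$ then satisfies $|Tr^{\otimes|S|}|\ge2^{-n}\sqrt\eta$. This map is determined by $y_1,\dots,y_l$. It has operator norm at most $1$, and $\|T\|_{\mathrm{HS}}^2\le k=o(N^{|S|})$. By Step 2 and a union bound, $\{|P_k\sigma|^2>\eta\}$ is negligible. Now apply (\ref{eq:step1}) with $l=k$.
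\end{proof}

\subsection{Completion of the Proof}
Assume first that the fixed point is stable, that is, for some $\delta>0$,
\begin{equation}\label{eq:stable}
\lambda(n-1)Q(\gamma_*)^{n-2}Q'(\gamma_*)<1-2\delta.
\end{equation}
Let $c$ be given by Lemma~\ref{lem:local} for $\delta$ and $\varepsilon/2$. Run $R$ rounds of (\ref{eq:rounds}) and reveal $\bm z^{(0)},\dots,\bm z^{(R)}$. These vectors determine the projection of $Y$ onto the sum $\mathcal E$ of the ranges of $I_0,\dots,I_{R-1}$. Given them and $\bm\xi$, the projection of $Y$ onto $\mathcal E^\perp$ is Gaussian with identity covariance and mean $\theta P_{\mathcal E^\perp}\bar{\bm\xi}^{\otimes n}$.

Take $\bm x=\bm x^{(R)}$, so that $p=p_R$ and
\[
\bar{\bm\xi}^{\otimes n}=p^{\otimes n}+\sigma_1+\sigma,\qquad\sigma_1=\sum_\ell r\otimes_\ell p_R^{\otimes(n-1)}.
\]
By (\ref{eq:gram}), $\Pi_t^\perp r\approx r$ for $t<R$. Hence (\ref{eq:d}) gives
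\[
\sum_\ell r\otimes_\ell p_{R-1}^{\otimes(n-1)}\approx\sum_{t<R}\sqrt{n\Delta_t/\lambda}\;I_t\Pi_t^\perp r\in\mathcal E.
\]
So $|P_{\mathcal E^\perp}\sigma_1|\le3n\sqrt{\Delta_R/\lambda}$ outside a negligible event. Since $\Delta_R\to0$ and $c$ does not depend on $R$, we can fix $R$ so that $\{\theta^2|P_{\mathcal E^\perp}\sigma_1|^2>cN/4\}$ is negligible. By (\ref{eq:Qprime}), (\ref{eq:stable}) and Lemma~\ref{lem:rounds}, we can also arrange that $\{A\kappa>1-\delta\}$ is negligible.

Compare this experiment with one in which the rounds are ideal and the remaining part of the tensor is $P_{\mathcal E^\perp}(\theta p^{\otimes n}+\theta\sigma+Z')$. In that experiment, given the rounds, $\bm\xi$ has law $\pi$, and each measurement is a known number plus a measurement of $\theta\sigma+Z'$. With $v=\hat{\bm h}/\sqrt N$, Lemma~\ref{lem:local} bounds the probability of $\{\ip vr\ge\varepsilon/2,\ A\kappa\le1-\delta\}$ by $e^{-cN}$. By Lemmas~\ref{lem:shift} and~\ref{lem:rounds}, this event is negligible in the true experiment. The overlap is $\ip vr+\ip vp$, and
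\[
\ip vp\le\frac1N\sum_i|x_i^{(R)}|\approx\mathsf m(\gamma_R)\le\mathsf m(\gamma_*).
\]
Thus the overlap is at most $\mopt(\alpha)+\varepsilon$ outside a negligible event.

To remove (\ref{eq:stable}), consider the $C^1$ function $\gamma/Q(\gamma)^{n-1}$. It starts at $0$ and first reaches $\lambda$ at $\gamma_*$. Stability says exactly that its derivative there is positive. By Sard's theorem this holds for almost every $\lambda$. An algorithm for $\lambda$ can be run at any $\lambda'>\lambda$, by adding independent noise and rescaling. Let $\lambda'\downarrow\lambda$ through stable values. \qed

\section{Proof of Theorem~\ref{thm:optimal}(ii)}\label{app:rule}
The rule makes $O(N)$ readings. By Theorem~\ref{thm:comparison}, it suffices to show that failure is negligible under $\PP_j$ for any $j=j(N)=o(N)$. Realize $G_0$ through (\ref{eq:embed}). We write $\bm z^{(t)},\bm x^{(t)}$ for the rounds (\ref{eq:rounds}), and $\hat{\bm z}^{(t)},\hat{\bm x}^{(t)}$ for the iterates of the rule (\ref{eq:rule}) in the surrogate run.

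\emph{The field as a multilinear map.} The polynomial $\xi_i(\sum_{i'\ne i}\xi_{i'}h_{i'})^{n-1}$ equals $\sum_{S\not\ni i}c_{|S|}h_S\,\xi_{S\cup\{i\}}$, with $c_{n-1}=(n-1)!$. Its squared $L^2$ norm is $O(N^{n-1})$, so $|c_d|\le CN^{(n-1-d)/2}$. For $H\in\cP$ and $\bm x\in[-1,1]^N$, define
\[
F_H(\bm x)_i=N^{1/2-n}\sum_{S\not\ni i,\ |S|\le n-1}c_{|S|}\,x_S\,H_{S\cup\{i\}}.
\]
By (\ref{eq:rounding}), the surrogate value of $\bm u(\bm h)/\sqrt N$ is
\begin{equation}\label{eq:three}
F_{G_0}(\bm h)+F_e(\bm h)+F_{G_j-G_0}(\bm h).
\end{equation}
The field without diagonal terms has the same form, with $c_d=0$ for $d<n-1$. All the estimates below hold for it too.

\emph{The rounding term.} Each coordinate of $e$ enters at most $n$ components of $F_e$. Cauchy--Schwarz gives $|F_e|\le C|e|N^{-n/2}$. This is $o(1)$, since $|e|=O(N\log N)$ and $n\ge3$.

\emph{The retained patterns.} Put $o_\mu=\ip{\bm\xi^\mu}{\bm h}/N$. The last term of (\ref{eq:three}) differs from $N^{-1/2}\sum_{\mu=2}^{j+1}o_\mu^{n-1}\bm\xi^\mu$ by a vector of norm $O(j/N)$. Apply (F3) to the matrix of these patterns. Outside a negligible event, for all $\bm h$ we have $\sum_\mu o_\mu^2\le C$ and
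\begin{equation}\label{eq:retained}
|F_{G_j-G_0}(\bm h)|\le C\Bigl(\sum_\mu o_\mu^{2n-2}\Bigr)^{1/2}+o(1)\le C\max_\mu|o_\mu|+o(1),
\end{equation}
where $\mu$ ranges over $2,\dots,j+1$.

\emph{The main term.} By (F3), outside a negligible event each homogeneous part of $G_0$ has norm at most $CN^{n/2}$ as a multilinear form. The bound on $c_d$ then gives
\begin{equation}\label{eq:lip}
|F_{G_0}(\bm x)|\le C,\qquad|F_{G_0}(\bm x)-F_{G_0}(\bm x')|\le C|\bm x-\bm x'|/\sqrt N
\end{equation}
on the cube. The same bounds hold for the part $F^{\mathrm{top}}$ of $F_{G_0}$ of degree $n-1$.

By (\ref{eq:embed}), $F^{\mathrm{top}}(\bm x)$ is the gradient of $p\mapsto\ip Y{p^{\otimes n}}/(n\theta)$ at $p=\bm x/\sqrt N$, with the entries of $Y$ that have a repeated index omitted. The omission has an effect $\approx0$, uniformly on the cube. Indeed, the omitted part of the signal has norm $O(\theta N^{-1/2})$. The omitted noise contributes to a unit directional derivative a centered Gaussian of variance $O(N^{-2})$. A union bound over an $N^{-n}$-net of points and directions, of size $e^{O(N\log N)}$, controls it.

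The vector $\sqrt n\,I_t^*Y$ is $\Pi_t^\perp$ applied to a combination of the gradients of $\ip Y{p^{\otimes n}}$ at $p_0,\dots,p_t$. The coefficients are those that express $d_t$ through the $p_{t'}^{\otimes(n-1)}$. Hence (\ref{eq:d}) and $\zeta_t/\sqrt N\approx0$ turn (\ref{eq:rounds}) into
\begin{equation}\label{eq:same}
\frac{\bm z^{(t+1)}-\bm z^{(t)}}{\sqrt N}\approx\lambda\,\Pi_t^\perp\bigl(F^{\mathrm{top}}(\bm x^{(t)})-F^{\mathrm{top}}(\bm x^{(t-1)})\bigr)+\Delta_tp_t,\qquad\bm x^{(-1)}=0.
\end{equation}

\emph{The random states.} Condition on $G_0$ satisfying (\ref{eq:lip}) and on the past. By multilinearity and (\ref{eq:weights}), the vector $L^{-1}\sum_{\nu,l}w_\nu F_{G_0}(\bm h^{\nu,l})$ has mean $F^{\mathrm{top}}(\hat{\bm x}^{(t)})$. Its expected distance from this mean is at most $C/\sqrt L$, so the distance is at most $2C/\sqrt L$ with probability at least $1/2$. By McDiarmid's inequality, outside a negligible event the $nLN$ random bits are within Hamming distance $N$ of that set of outcomes. By (\ref{eq:lip}), changing $N$ bits moves the vector by at most $C/\sqrt L$. So the distance from the mean is $O(L^{-1/2})$ outside a negligible event.

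Put $\epsilon_t=\max_{t'\le t}|\hat{\bm z}^{(t')}-\bm z^{(t')}|/\sqrt N$. The vector $\bm x^{(t)}$ is independent of the retained patterns. By Hoeffding's inequality, outside a negligible event every state drawn in round $t$ has $\max_\mu|o_\mu|\le\epsilon_t+L^{-1/2}$. Combining this with (\ref{eq:three})--(\ref{eq:lip}), outside a negligible event we obtain
\[
\bigl|\bm U^{(t)}/\sqrt N-F^{\mathrm{top}}(\bm x^{(t)})\bigr|\le C(\epsilon_t+L^{-1/2}).
\]

\emph{Conclusion.} Fix $R\ge1$ with $\mathsf m(\gamma_R)>\mopt(\alpha)-\varepsilon/2$. The limiting Gram matrix in (\ref{eq:gram}) is invertible. So the projection $\Pi_t^\perp$ is a Lipschitz function of $p_0,\dots,p_t$ in a neighborhood whose size does not depend on $N$. Comparing (\ref{eq:rule}) with (\ref{eq:same}) gives
\[
\epsilon_{t+1}\le C_R(\epsilon_t+L^{-1/2})\qquad(t<R)
\]
outside a negligible event, as long as $\epsilon_t$ is small. Since $\epsilon_0=0$, for large $L$ we get $\epsilon_R\le C_R'L^{-1/2}$.

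For any $\tau>0$, the fraction of sites at which $\hat z_i^{(R)}$ and $z_i^{(R)}$ have different signs is at most
\[
\frac1N\#\{i:|z_i^{(R)}|\le\tau\}+\epsilon_R^2/\tau^2.
\]
By Lemma~\ref{lem:rounds}, the first term is at most $C\tau$ outside a negligible event, and the overlap of $\sgn\bm z^{(R)}$ is $\approx\mathsf m(\gamma_R)$. Choose $\tau$ small and then $L$ large. The overlap of $\sgn\hat{\bm z}^{(R)}$ is then at least $\mopt(\alpha)-\varepsilon$ outside a negligible event. \qed

\end{document}
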